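\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}

\title{Density Estimation Using a Surrogate Model:\\ A Short Proof and the Sharp Range of Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability density function (PDF) of a model output $f$ is often estimated by replacing $f$ with a surrogate. Let the input be uniform in $[0,1]^d$, let $f\in C^{m+1}$ have a nonvanishing gradient, and let $s$ be a tensor-product spline interpolant of degree $m$ and spacing $h$ that obeys the standard error bounds. A theorem of Ditkowski, Fibich, and Sagiv states that the PDFs of $f$ and $s$ differ by $O(h^m)$ in $L^q$ for every $1\le q<\infty$. In this paper, we replace their analysis of level sets by a single integration by parts, which gives the bound $O(h^m+h^{(m+1)/q})$. This proves their theorem for $q\le 1+1/m$. The same computation proves it for all $q$ if $d=1$, or if the restrictions of $f$ to the facets of the cube have no critical points. In the remaining range, $d\ge2$ and $q>1+1/m$, \emph{the theorem is false as stated}. We show that there no method based on grid samples improves the exponent $(m+1)/q$ for all such $f$.
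\end{abstract}

\section{Introduction}

In forward uncertainty propagation, the parameters $\alpha$ of a deterministic model are random, and one asks for the law of a scalar output $f(\alpha)$. A single evaluation of $f$ may require solving a differential equation. It is therefore common to sample $f$ on a grid, build an inexpensive \emph{surrogate model} $s$, and use the probability density function (PDF) $p_s$ of $s(\alpha)$ in place of the PDF $p_f$ of $f(\alpha)$.

The basic error estimate for this procedure is due to Ditkowski, Fibich, and Sagiv \cite[Theorem~5.3]{DFS}. Let $\alpha$ be uniform in $\Omega=[0,1]^d$, let $f\in C^{m+1}(\Omega)$ have a nonvanishing gradient, and let $s$ be its tensor-product spline interpolant of degree $m$ on a grid of maximal spacing $h$. Their theorem asserts that, for small $h$ and every $1\le q<\infty$,
\begin{equation}\label{eq:claim}
\|p_f-p_s\|_q\le Kh^m .
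\end{equation}
Its proof writes each density as an integral over a level set, and then matches the level sets of $f$ and $s$ piece by piece.

Why can this geometry be avoided? The vector field $V=\nabla f/|\nabla f|^2$ satisfies $V\cdot\nabla f=1$, and so for any $C^1$ function $\Phi$ of one variable,
\[
\Phi'(s)-\Phi'(f)=V\cdot\nabla\big(\Phi(s)-\Phi(f)\big)-\Phi'(s)\,V\cdot\nabla(s-f).
\]
The integral of the left-hand side over $\Omega$ is $\int\Phi'\,(p_s-p_f)\,dy$. On the right-hand side, the last term is small because $\nabla s$ is close to $\nabla f$. The first term is small after an integration by parts, because $s$ is close to $f$. This device is known from total-variation estimates for random polynomials \cite{BKZ,Kosov,NP}. Combined with H\"older's inequality and the standard spline error bounds, it yields
\begin{equation}\label{eq:true}
\|p_f-p_s\|_q\le K\big(h^m+h^{(m+1)/q}\big),\qquad 1\le q\le\infty .
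\end{equation}
Hence \eqref{eq:claim} holds for $q\le1+1/m$. The second term in \eqref{eq:true} comes from $\partial\Omega$. It can be dropped if $d=1$, or if the restrictions of $f$ to the facets of $\Omega$ have no critical points.

We do not prove \eqref{eq:claim} in the full generality stated in \cite{DFS}, because in that generality it is false. For clamped cubic splines and $q>2$, it already fails for $f=\alpha_1+\alpha_2^4$. More generally, it fails for some admissible $f$ whenever $d\ge2$ and $q>1+1/m$. Thus, our proof covers \emph{every triple $(d,m,q)$ for which the theorem is true}, with no additional assumption on $f$.

We proceed as follows. Sec.~\ref{sec:set} fixes the notation and the spline error bounds, and Sec.~\ref{sec:review} reviews earlier work. Sec.~\ref{sec:upper} presents an estimate for general surrogates (Theorem~\ref{thm:general}) and deduces the result for splines (Theorem~\ref{thm:main}). Sec.~\ref{sec:lower} contains the counterexamples, and Sec.~\ref{sec:final} lists some remaining questions.

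\section{Settings and goals}\label{sec:set}

Throughout, $\alpha$ is uniformly distributed in $\Omega=[0,1]^d$, and
\begin{equation}\label{eq:kappa}
f\in C^2(\Omega),\qquad \kappa:=\min_\Omega|\nabla f|>0 .
\end{equation}
We denote the outer unit normal on $\partial\Omega$ by $n$ and the surface measure by $\sigma$ (the counting measure if $d=1$). The \emph{facets} of $\Omega$ are the $2d$ closed sets $\Omega\cap\{\alpha_j=0\}$ and $\Omega\cap\{\alpha_j=1\}$. If $g(\alpha)$ has a PDF $p_g$, then $\int_\Omega\varphi(g)\,d\alpha=\int_\R\varphi\,p_g\,dy$ for every $\varphi\in C_c(\R)$. The goal is to bound the $L^q(\R)$ norm of $p_f-p_g$ when $g$ approximates $f$.

Let $\Lambda$ be a grid on $[0,1]$ that contains both endpoints and has maximal spacing $h$. The tensor-product spline interpolant $s$ of degree $m\ge1$ is obtained by applying one-dimensional spline interpolation on $\Lambda$ in each variable. It is a Lipschitz function. It is determined by the values of $f$ on $\Lambda^d$ and, for some boundary conditions, by derivatives of $f$ at grid points. For $f\in C^{m+1}(\Omega)$, the classical error bounds \cite{Schultz}, quoted in \cite[Theorem~5.1]{DFS}, read
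\begin{equation}\label{eq:spline}
\|s-f\|_\infty\le C_mh^{m+1},\qquad \|\nabla s-\nabla f\|_\infty\le C_mh^m ,
\end{equation}
where $C_m$ depends on $f$ but not on $h$.\footnote{For $m=1$ the gradient bound is not listed in \cite{DFS}, but it is elementary. On each cell, $\partial_js$ is a convex combination of difference quotients of $f$ along edges, and each quotient equals $\partial_jf$ at some point of the cell. Hence $\nabla(s-f)=O(h)$. Since $s=f$ at the vertices, $s-f=O(h^2)$.} As in \cite{DFS}, the boundary conditions are left open: we allow any boundary conditions and grids for which \eqref{eq:spline} holds.

\section{Review of existing methods}\label{sec:review}

\subsection{Level sets}

The proof in \cite[Appendix~H]{DFS} starts from the co-area representation $p_f(y)=\int_{f^{-1}(y)}|\nabla f|^{-1}d\sigma$. It covers $s^{-1}(y)$ by $d$ patches and moves each patch to $f^{-1}(y)$ along a coordinate axis. It then compares surface measures through the implicit function theorem, and controls the overlaps by inclusion--exclusion.

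The result is quoted without a new proof in \cite{SagivW,SagivS}, and we know of no other proof for $d\ge2$. For $d=1$, an $L^1$ bound in terms of the $H^1$ error is obtained in \cite[Theorem~2]{SagivS} by comparing inverse functions. Convergence of densities is also studied in \cite{BJW}, under a priori assumptions on the approximate densities, such as uniform boundedness.

\subsection{Integration by parts}

Integrating by parts along $\nabla f/|\nabla f|^2$ is the classical way to show that a law has a bounded density in the Malliavin calculus \cite[Proposition~2.1.1]{Nualart}. The idea of comparing two laws by differentiating $\Phi(f)-\Phi(g)$, where $\Phi$ is a primitive of the test function, appears in the work of Nourdin and Poly \cite{NP}, Bogachev, Kosov, and Zelenov \cite{BKZ}, and Kosov \cite[Lemma~3.3]{Kosov}. These papers bound the total-variation distance, which corresponds to $q=1$, for polynomials in Gaussian or log-concave random vectors. We borrow both ideas. What we add is the treatment of all $q$ on the cube, the identification of the boundary term, and the lower bounds.

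\section{Accuracy of density estimation}\label{sec:upper}

\subsection{General surrogate models}

By \eqref{eq:kappa}, the vector field and the constant
\[
V:=\frac{\nabla f}{|\nabla f|^2}\in C^1(\Omega;\R^d),\qquad
A:=\int_{\partial\Omega}|V\cdot n|\,d\sigma+\int_\Omega|\dv V|\,d\alpha
\]
are well defined. They do not depend on the surrogate.

\begin{theorem}\label{thm:general}
Let $f$ satisfy \eqref{eq:kappa}, let $g:\Omega\to\R$ be Lipschitz, and denote $\epsilon=\|g-f\|_\infty$ and $\eta=\|\nabla g-\nabla f\|_\infty$. If $\eta\le\kappa/2$, then $f$ and $g$ have PDFs, both bounded by $2A$, and
\begin{equation}\label{eq:general}
\|p_f-p_g\|_q\le A\,\epsilon^{1/q}+(2A)^{1-1/q}\,\frac{\eta}{\kappa},\qquad 1\le q\le\infty .
\end{equation}
\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:general}.
\end{proof}

\begin{remark}
The power $\epsilon^{1/q}$ cannot be improved. If $f=\alpha_1$ and $g=\alpha_1+\epsilon$ with $0<\epsilon<1$, then $\|p_f-p_g\|_q=(2\epsilon)^{1/q}$. In particular, the estimate for general surrogates in \cite[Corollary~5.5]{DFS}, restated in \cite[Theorem~4]{SagivS}, needs correction for $q>1$.
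\end{remark}

The next lemma shows that only the boundary is responsible for this power.

\begin{lemma}\label{lem:boundary}
Under the conditions of Theorem~\ref{thm:general}, let
\[
B(y):=\int_{\partial\Omega}\big(\one_{\{y<g\}}-\one_{\{y<f\}}\big)\,V\cdot n\,d\sigma .
\]
Then, for $1\le q\le\infty$,
\[
\|p_g-p_f-B\|_q\le(2A)^{1-1/q}\Big(2\|\dv V\|_\infty\,\epsilon+\frac{\eta}{\kappa}\Big).
\]
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:boundary}.
\end{proof}

\subsection{Spline-based surrogate models}

We can now state the corrected form of \cite[Theorem~5.3]{DFS}.

\begin{theorem}\label{thm:main}
Let $d,m\ge1$, let $\alpha$ be uniform in $\Omega=[0,1]^d$, and let $f\in C^{m+1}(\Omega)$ with $\kappa=\min_\Omega|\nabla f|>0$. Let $s$ be a tensor-product spline interpolant of $f$ that satisfies \eqref{eq:spline}, and assume that $C_mh^m\le\kappa/2$. Then
\[
\|p_f-p_s\|_q\le K\big(h^m+h^{(m+1)/q}\big),\qquad1\le q\le\infty .
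\]
Moreover, $\|p_f-p_s\|_q\le Kh^m$ in each of the following cases:
\begin{enumerate}
\item $1\le q\le1+1/m$.
\item $d=1$ and $1\le q\le\infty$.
\item $d\ge2$, $1\le q\le\infty$, and the restriction of $f$ to each facet has a nonvanishing gradient.
\end{enumerate}
The constant $K$ is independent of $h$ and $q$.
\end{theorem}
\begin{proof}
Take $g=s$, so that $\epsilon\le C_mh^{m+1}$ and $\eta\le C_mh^m\le\kappa/2$. The first bound is then \eqref{eq:general}. Case~1 follows, since $h\le1$ and $(m+1)/q\ge m$.

In the other two cases, by Lemma~\ref{lem:boundary} it suffices to show that $\|B\|_q=O(\epsilon)$. In case~2, $s=f$ on $\partial\Omega=\{0,1\}$, and so $B=0$. In case~3, note that the integrand of $B(y)$ vanishes unless $y$ lies between $f$ and $s$. Therefore
\[
|B(y)|\le\kappa^{-1}\,\sigma\{\alpha\in\partial\Omega:\ |f(\alpha)-y|\le\epsilon\}.
\]
Each facet is a unit cube of dimension $d-1$, on which the restriction of $f$ has a bounded PDF by Theorem~\ref{thm:general}. Hence the right-hand side is $O(\epsilon)$, uniformly in $y$. It also vanishes outside the bounded interval $[\min f-C_m,\ \max f+C_m]$, and the claim follows.
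\end{proof}

A uniform grid with $N$ points in total has $h\le2N^{-1/d}$. Case~1 thus recovers \cite[Corollary~5.4]{DFS}:

\begin{corollary}\label{cor:N}
Under the conditions of Theorem~\ref{thm:main}, on a uniform grid of $N$ points, $\|p_f-p_s\|_1=O(N^{-m/d})$.
\end{corollary}

\section{Counterexamples for large $q$}\label{sec:lower}

Let $d\ge2$. The functions in this section have the form $\alpha_1+G(\alpha_2)$, so that their gradients have norm at least $1$. Given $\alpha_2=t$, such a function is uniformly distributed in $[G(t),G(t)+1]$. Its PDF is therefore
\begin{equation}\label{eq:pG}
p(y)=\big|\{t\in[0,1]:\ y-1\le G(t)\le y\}\big| ,
\end{equation}
where $|\cdot|$ denotes the Lebesgue measure. We begin with an explicit example.

\begin{lemma}\label{lem:poly}
Let $f=\alpha_1+\alpha_2^4$, and let $s$ be its clamped cubic tensor-product spline interpolant on the uniform grid of spacing $h$. Then \eqref{eq:spline} holds with $m=3$, but
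\[
\|p_f-p_s\|_q\ge\tfrac1{576}\,h^{1+4/q},\qquad 1\le q\le\infty .
\]
In particular, \eqref{eq:claim} fails for every $q>2$.
\end{lemma}
\begin{proof}
Define
\[
S(t)=t^4-(t-jh)^2\big(t-(j+1)h\big)^2,\qquad jh\le t\le(j+1)h .
\]
At both ends of each cell, the subtracted term has value $0$, slope $0$, and second derivative $2h^2$. Hence $S$ is a $C^2$ piecewise cubic with the same values and slopes as $t^4$ at the nodes, i.e., it is the clamped spline of $t^4$. Since spline interpolation reproduces linear functions, $s=\alpha_1+S(\alpha_2)$, and \eqref{eq:spline} is immediate.

On $[0,h]$ we have $S(t)=-ht^2(h-2t)$, and so $-1\le S\le-h^4/48$ on $[h/4,h/3]$. By \eqref{eq:pG}, $p_s\ge h/12$ on the interval $(-h^4/48,0)$. On this interval $p_f=0$, because $f\ge0$. Thus $\|p_f-p_s\|_q\ge(h/12)(h^4/48)^{1/q}$.
\end{proof}

\begin{remark}
This example locates the gap in \cite[Appendix~H, Step~2]{DFS}. There, a point of $s^{-1}(y)$ is moved along a coordinate segment until it reaches $f^{-1}(y)$, but the segment may leave $\Omega$ first. Indeed, for the values of $y$ above, $s^{-1}(y)$ is nonempty whereas $f^{-1}(y)$ is empty.
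\end{remark}

To find the exact threshold for all degrees and boundary conditions, we consider a wider class of methods. A \emph{grid-based estimator} assigns to each $f\in C^{m+1}(\Omega)$ a measurable function $\hat p[f]$ on $\R$, and gives the same output for any two functions that coincide near every grid point. The spline-based estimator $\hat p[f]=p_s$, set to zero when $p_s$ is undefined, is of this type.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $m\ge1$. For each $k\ge1$, let $\hat p_k$ be a grid-based estimator on the uniform grid of spacing $h_k=4^{-k^2}$. Then there exists $f\in C^{m+1}(\Omega)$ with $|\nabla f|\ge1$ such that
\[
\big\|p_f-\hat p_k[f]\big\|_q\ge\tfrac18\,h_k^{\frac{m+1}{q}+\frac2k},\qquad k\ge1,\quad1\le q\le\infty .
\]
In particular, if $q>1+1/m$, then \eqref{eq:claim} fails for some admissible $f$, and the exponent $(m+1)/q$ in \eqref{eq:true} cannot be increased.
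\end{theorem}
\begin{proof}
This is proved in Appendix~\ref{app:lower}.
\end{proof}

\section{Discussion}\label{sec:final}

Theorems~\ref{thm:main} and~\ref{thm:lower} settle the range of validity of the estimate in \cite{DFS}. For uniform input and splines that obey \eqref{eq:spline}, the rate $h^m$ holds in $L^q$ for all $f\in C^{m+1}(\Omega)$ with a nonvanishing gradient if and only if $d=1$ or $q\le1+1/m$. The $L^1$ rate $N^{-m/d}$, on which the comparison with kernel density estimators in \cite{DFS} rests, is unaffected.

The present proof has three further benefits:
\begin{enumerate}
\item It uses only the divergence theorem and H\"older's inequality, and is the same in every dimension.
\item It needs no second derivatives of the surrogate, and so it covers $m=1$ with no extra work.
\item It gives a criterion for each individual $f$ and $q$. By Lemma~\ref{lem:boundary}, the rate $h^m$ holds if and only if $\|B\|_q=O(h^m)$.
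\end{enumerate}

The function constructed in Theorem~\ref{thm:lower} is only guaranteed to be $C^{m+1}$. Lemma~\ref{lem:poly} shows that a loss of accuracy can occur even for polynomials, but we have not determined the best exponent for smooth or analytic $f$. We have also not considered functions whose gradient vanishes somewhere in $\Omega$.

\appendix

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Let $\nu$ be the signed measure that equals $(V\cdot n)\,d\sigma$ on $\partial\Omega$ and $-(\dv V)\,d\alpha$ in the interior of $\Omega$. Its total variation is $A$. By the divergence theorem, $\int_\Omega V\cdot\nabla u\,d\alpha=\int u\,d\nu$ for every Lipschitz function $u$.\footnote{On a cube, this is the fundamental theorem of calculus on segments parallel to the axes, followed by Fubini's theorem.}

Let $\varphi\in C_c(\R)$, $\Phi(y)=\int_{-\infty}^y\varphi$, and $w=V\cdot\nabla(g-f)$. Since $|V|\le1/\kappa$, we have $|w|\le\eta/\kappa\le1/2$ almost everywhere. Since $V\cdot\nabla f=1$, the choices $u=\Phi(g)$ and $u=\Phi(f)$ give
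\begin{equation}\label{eq:ibp}
\int_\Omega\varphi(g)(1+w)\,d\alpha=\int\Phi(g)\,d\nu,\qquad
\int_\Omega\varphi(f)\,d\alpha=\int\Phi(f)\,d\nu .
\end{equation}

\subsection*{Step 1}
If $\varphi\ge0$, then \eqref{eq:ibp} yields $\frac12\int_\Omega\varphi(g)\,d\alpha\le A\|\Phi\|_\infty=A\|\varphi\|_1$. Hence $p_g$ exists and $p_g\le2A$. The same holds for $p_f$. Since both have integral $1$,
\begin{equation}\label{eq:pq}
\|p_f\|_q,\ \|p_g\|_q\le(2A)^{1-1/q}.
\end{equation}

\subsection*{Step 2}
Subtracting the two identities in \eqref{eq:ibp} gives
\begin{equation}\label{eq:key}
\int_\R\varphi\,(p_g-p_f)\,dy=\int\big(\Phi(g)-\Phi(f)\big)\,d\nu-\int_\Omega\varphi(g)\,w\,d\alpha .
\end{equation}
Let $\|\varphi\|_{q'}\le1$, where $1/q+1/q'=1$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
|\Phi(g)-\Phi(f)|=\Big|\int_f^g\varphi\,dy\Big|\le\epsilon^{1/q},\qquad
\Big|\int_\Omega\varphi(g)\,w\,d\alpha\Big|\le\frac\eta\kappa\int_\R|\varphi|\,p_g\,dy\le\frac\eta\kappa\,\|p_g\|_q .
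\end{equation}
Thus, by \eqref{eq:pq}, the right-hand side of \eqref{eq:key} is at most $A\epsilon^{1/q}+(2A)^{1-1/q}\eta/\kappa$. The supremum of the left-hand side over all such $\varphi$ is $\|p_g-p_f\|_q$, which proves \eqref{eq:general}. \qed

\section{Proof of Lemma \ref{lem:boundary}}\label{app:boundary}

We return to \eqref{eq:key}, with $\|\varphi\|_{q'}\le1$. Since $\Phi(a)=\int\varphi(y)\one_{\{y<a\}}\,dy$, Fubini's theorem shows that the boundary part of $\nu$ contributes exactly $\int\varphi B\,dy$. The contribution of the interior part is bounded in absolute value by
\[
\|\dv V\|_\infty\int_{-\epsilon}^{\epsilon}\int_\Omega|\varphi(f+t)|\,d\alpha\,dt\le2\epsilon\,\|\dv V\|_\infty\|p_f\|_q .
\]
The last term of \eqref{eq:key} was bounded in \eqref{eq:holder}. Using \eqref{eq:pq} and taking the supremum over $\varphi$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

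We hide small bumps between the grid points, as is standard for lower bounds in numerical analysis \cite{Novak}. Using one family of bumps for each grid produces a single $f$ that works for all $k$.

\subsection*{Step 1}
Let $I_k=[a_k,a_{k+1}]$, where $a_k=(1-4^{1-k})/3$. These intervals have disjoint interiors and accumulate only at $1/3$. The length of $I_k$ is $4^{-k}$, and its endpoints are multiples of $h_k$. Fix a smooth $1$-periodic function $0\le\beta\le1$ that vanishes near the integers and equals $1$ on $[1/4,3/4]$. Set
\[
\delta_k=4^{-k}h_k^{m+1},\qquad b_k(t)=\delta_k\,\beta(t/h_k)\,\one_{I_k}(t).
\]
Each $b_k$ is smooth, and $\|b_k\|_{C^{m+1}}=O(4^{-k})$. Hence, for any choice of $\theta_k\in\{0,1\}$, the function
\[
f(\alpha)=\alpha_1+\sum_{k\ge1}\theta_kb_k(\alpha_2)
\]
is in $C^{m+1}(\Omega)$, and $|\nabla f|\ge1$.

\subsection*{Step 2}
For $j\ge k$, the function $b_j$ vanishes near every multiple of $h_k$. Such a multiple differs from $1/3$, and so it has a neighborhood that meets only finitely many of the $I_j$. Therefore $\hat p_k[f]$ depends only on $\theta_1,\dots,\theta_{k-1}$.

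On the other hand, the $b_j$ are nonnegative with disjoint supports, and $b_j\le\delta_k/4$ for $j>k$. By \eqref{eq:pG},
\[
p_f(y)=1-\sum_{j\le k}\theta_j\,|\{b_j>y\}|,\qquad y\in J_k:=(\delta_k/2,\delta_k).
\]
Thus, on $J_k$ the density depends only on $\theta_1,\dots,\theta_k$. Since $b_k=\delta_k$ on at least half of $I_k$, changing $\theta_k$ from $0$ to $1$ lowers $p_f$ by at least $4^{-k}/2$ throughout $J_k$.

\subsection*{Step 3}
We choose the $\theta_k$ inductively. Suppose that $\theta_1,\dots,\theta_{k-1}$ are fixed. By Step~2 and the triangle inequality, for at least one value of $\theta_k$ the average of $|p_f-\hat p_k[f]|$ over $J_k$ is at least $4^{-k-1}$, regardless of the later choices. Select this value. For the resulting $f$, H\"older's inequality gives
\[
\|p_f-\hat p_k[f]\|_q\ge4^{-k-1}\Big(\frac{\delta_k}{2}\Big)^{1/q}\ge\tfrac18\,16^{-k}\,h_k^{(m+1)/q}
\]
for all $k$ and $q$. Since $16^{-k}=h_k^{2/k}$, this is the required bound. \qed

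\end{document}
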